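\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{Finite Switching of Gradient Flow in ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient flow on a ReLU network follows a discontinuous vector field, and trajectories of such fields can switch infinitely often in finite time. We prove that gradient flow never does. For any depth, width, finite data set, initialization and analytic loss, every solution consists of finitely many analytic arcs on each compact time interval. In particular, the activation pattern changes finitely often. No transversality, genericity or uniqueness is assumed. Training can thus be viewed as a walk on a ReLU Transition Graph in parameter space. The proof turns the continuity of the loss across activation boundaries into an almost monotone energy at every Taylor order. When a single layer or only the biases are trained with a piecewise quadratic loss, we prove that the walk is finite over the whole infinite horizon. Explicit examples show that finite switching fails for descent--ascent and for losses that are only smooth.
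\end{abstract}

\section{Introduction}
The training loss of a ReLU network is made of finitely many smooth pieces, one for each way of switching the units on and off at the training examples. Training is therefore often described as a succession of phases, each with a fixed activation pattern and a smooth differential equation. This description presupposes that switching times do not accumulate. For discontinuous vector fields they can, even in the plane, a phenomenon called chattering or Zeno behavior~\cite{fuller,filippov}. We ask:

\begin{quote}
\emph{Can gradient flow on a ReLU network change its activation pattern infinitely often in finite time?}
\end{quote}

The general theory of nonsmooth gradient flows describes a trajectory at almost every time~\cite{bdls,davis}, which leaves this question undecided. Finite lists of phases have been derived for specially structured data~\cite{phuong,boursier,wangma}. We know of no earlier answer for arbitrary data, even with one hidden layer. The difficulty is that trajectories are attracted to activation boundaries and slide along them. Many boundaries can meet at once, in deep networks they can be singular, and solutions need not be unique.

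We show that the answer is no. The result can be phrased in terms of the \emph{ReLU Transition Graph (RTG)} of Dhayalkar~\cite{rtg1,rtg2}, which takes activation patterns as nodes and studies a network through what changes across an edge. We carry this viewpoint from input space to parameter space, where a trajectory becomes a walk. The proof uses the fact that the velocity can jump across an activation boundary, but the loss cannot. This remains true after we subtract any Taylor polynomial from the trajectory and magnify the remainder. All patterns then share one energy at each scale, and this energy rules out chattering.

\vspace{0.5em}
\noindent\textbf{Contributions.}
\begin{itemize}
\item Every gradient flow of a ReLU training loss is piecewise analytic, and it makes finitely many transitions in finite time (Theorem~\ref{thm:main}).
\item The initial point and the timed walk determine the trajectory, with a Lipschitz estimate (Proposition~\ref{prop:stable}).
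\item For piecewise quadratic training problems, including single-layer and bias-only training with the square loss, the pattern eventually freezes (Theorem~\ref{thm:freeze}).
\item The same finiteness holds for the input-space RTG of the network being trained (Corollary~\ref{cor:rtg}).
\end{itemize}

The results are qualitative: we do not bound the number of transitions. We also leave open whether the pattern freezes as $t\to\infty$ outside the setting of Theorem~\ref{thm:freeze}.

\section{Related Work}
\paragraph{Graphs of Activation Regions}
The RTG was introduced in~\cite{rtg1}, and~\cite{rtg2} studies its expansion, entropy and edge-wise smoothness. Gaines and Bi~\cite{gaines} bound its average degree and diameter. Karhadkar et al.~\cite{karhadkar} use activation regions in parameter space to study the loss landscape. Our subject is the sequence of regions that a trajectory visits.

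\paragraph{Nonsmooth Gradient Flows}
For stratifiable losses, the projection formula of Bolte et al.~\cite{bdls} and the chain rule of Davis et al.~\cite{davis} show that, at almost every time, the velocity is the negative gradient along the current stratum. Bolte and Pauwels~\cite{bp} extend this calculus to backpropagation. For ReLU losses, our theorem reduces the exceptional null set to a locally finite set.

\paragraph{Activation Patterns During Training}
Patterns have been tracked explicitly for orthogonally separable, orthogonal and other structured data~\cite{phuong,boursier,wangma}. In wide networks only a small fraction of the activations ever switch~\cite{du}, but this does not bound how often they do. Chaudhari and Moura~\cite{chaudhari} describe bias-only training as a sequence of least-squares problems. For gradient flow, Theorem~\ref{thm:freeze} shows that the sequence of phases is finite at every width. Li et al.~\cite{li} analyze activation events at a single interface, whereas we allow arbitrary simultaneous events.

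\paragraph{Non-Zeno Theorems}
Finite switching is known for piecewise analytic and piecewise linear systems under continuity or regularity hypotheses~\cite{sussmann,camlibel,pang}. Gradient flows of convex polyhedral seminorms are piecewise linear~\cite{burger}. ReLU training has a discontinuous field and a nonconvex loss, and its constraints can be degenerate.

\paragraph{Borrowed Techniques}
Our rescaled energy follows the monotonicity formulas of Giga and Kohn~\cite{giga} and Weiss~\cite{weiss}. Subtracting an expansion and magnifying again is familiar from free boundary problems~\cite{figalli}. Ballard~\cite{ballard} uses the sequence of formal series, convergence and uniqueness in analytic contact mechanics. The Rayleigh quotient argument in Theorem~\ref{thm:freeze} follows Foias and Saut~\cite{foias}. The new step is to control all activation patterns together, including those whose speeds differ by powers of $t$.

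\section{Preliminaries and Definitions}
Write $\sigma(a)=\max(a,0)$. A \emph{gate} is one ReLU unit evaluated at one training example. We list the $M$ gates in the order of the forward pass.

\begin{definition}[ReLU Training Loss]\label{def:loss}
For $\theta\in\R^P$ let
\begin{align*}
u_r(\theta)&=\varphi_r\big(\theta,\sigma(u_1),\dots,\sigma(u_{r-1})\big),\quad 1\le r\le M,\\
L(\theta)&=\Phi\big(\theta,\sigma(u_1),\dots,\sigma(u_M)\big),
\end{align*}
where $\varphi_r$ and $\Phi$ are real analytic on the whole space.
\end{definition}

This covers fully connected, convolutional, residual and softmax attention layers, and normalization with a positive stabilizing constant. It covers the square, logistic and cross-entropy losses and weight decay. Extra gates give max pooling, leaky ReLUs, the hinge loss and $\ell_1$ penalties.

\begin{definition}[Patterns and Masks]
The \emph{pattern} at $\theta$ is $s(\theta)=(\sgn u_r(\theta))_r\in\{-,0,+\}^M$. For a \emph{mask} $\tau\in\{0,1\}^M$, replacing every $\sigma(u_r)$ by $\tau_ru_r$ gives analytic functions $u_r^\tau$ and $L_\tau$. The mask is \emph{compatible} with $s$, written $\tau\sim s$, if $\tau_r=1$ when $s_r=+$ and $\tau_r=0$ when $s_r=-$.
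\end{definition}

If $\tau\sim s$, induction on $r$ shows that
\begin{equation}\label{eq:cell}
s(\theta)=s\iff \sgn u_r^\tau(\theta)=s_r\ \text{ for all }r,
\end{equation}
and that $L_\tau(\theta)=L(\theta)$ in this case.

\begin{definition}[Parameter-Space RTG]
The nodes are the nonempty cells $\{\theta:s(\theta)=s\}$. Two cells are adjacent if one meets the closure of the other. We include cells of lower dimension because a trajectory can spend positive time in them.
\end{definition}

\begin{definition}[Gradient Flow]
A \emph{gradient flow} is a locally absolutely continuous curve such that, for almost every (a.e.) $t$,
\[
-\theta'(t)\in\conv\{\nabla L_\tau(\theta(t)):\tau\sim s(\theta(t))\}.
\]
\end{definition}

Such a curve is locally Lipschitz. Near $\theta$, the loss is a continuous selection of the compatible $L_\tau$, so the convex hull contains the Clarke subdifferential~\cite{scholtes}. It also contains the output of backpropagation for any choices $\sigma'(0)\in[0,1]$, because that output is multi-affine in the choices. Our results therefore apply under all these conventions.

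\begin{definition}[Selection Curve]
Let $f_1,\dots,f_m:\R^P\to\R$ be analytic. A \emph{selection curve} is a pair of Lipschitz maps $x:[0,\varepsilon]\to\R^P$ and $\ell:[0,\varepsilon]\to\R$, with $x(0)=0$, such that for a.e.\ $t$
\[
x'=-\sum_{i\in I(t)}\lambda_i\nabla f_i(x),\quad
I(t)=\{i:f_i(x(t))=\ell(t)\},
\]
for some convex weights $\lambda_i$ depending on $t$. Put $T_I=\{t>0:I(t)=I\}$. We call $I$ \emph{recurrent} if $T_I\cap(0,\delta)$ has positive measure for every $\delta>0$.
\end{definition}

Almost every sufficiently small $t$ belongs to $T_I$ for a recurrent $I$. Laurent series in $t$ have finitely many negative powers, and they converge for small $t\ne0$ unless called formal. The lowest exponent is $\ord$, with $\ord 0=\infty$. A function of $(t,z)$ is \emph{regular} if it is analytic near $\{0\}\times\R^P$. Positive constants $c,C$ do not depend on $t$ and may change between lines. We use three elementary facts.

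\begin{itemize}
\item[(F1)] If two locally Lipschitz functions agree on a measurable set, their derivatives agree a.e.\ on it.
\item[(F2)] If $g$ is locally Lipschitz on an interval and $g'\le0$ a.e.\ on $\{a<g<b\}$, then the clipped function $\min(\max(g,a),b)$ is nonincreasing.
\item[(F3)] For small $t>0$, a nonzero Laurent series $g$ has constant sign, $|g|\asymp t^{\ord g}$ and $|tg'|\le C|g|$. Thus a bound $g=O(t^j)$ along one sequence $t\downarrow0$ implies $\ord g\ge j$. If $g\ge0$ has no pole, then $g'\ge-Cg$.
\end{itemize}

\section{Theoretical Framework}
The next four lemmas prove that a selection curve is analytic at $t=0$. Suppose that $x-p=O(t^k)$ for an integer $k\ge1$ and a polynomial curve $p$. This holds with $k=1$ and $p=0$. We call $k$ the \emph{level}. Define the bounded curve $z=(x-p)/t^k$, and set
\begin{align*}
W_i(t,z)&=t^{1-2k}\big[f_i(p+t^kz)+t^k\ip{p'}{z}\big]+\tfrac k2|z|^2,\\
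e(t)&=t^{1-2k}\big[\ell(t)+t^k\ip{p'}{z(t)}\big]+\tfrac k2|z(t)|^2 .
\end{align*}
A dot denotes $t\,d/dt$. Both $z$ and $e$ are locally Lipschitz for $t>0$, and direct differentiation gives
\begin{equation}\label{eq:rescaled}
\dot z=-\sum_{i\in I(t)}\lambda_i\nabla_zW_i,\qquad e=W_i\ \text{ for }i\in I(t).
\end{equation}
By Taylor's formula,
\[
W_i=A_i(t)+\ip{B_i(t)}{z}+\tfrac k2|z|^2+tR_i(t,z),
\]
where $A_i=t^{1-2k}f_i(p)$, $B_i=t^{1-k}(\nabla f_i(p)+p')$, and $R_i$ is regular.

\begin{lemma}[Normal Form for an Active Set]\label{lem:normal}
For each recurrent $I$ there are a Laurent series $A$, a vector $B$ of Laurent series, and a regular function $R$ such that, with $j=\max(0,-\ord B)$, for a.e.\ small $t\in T_I$,
\begin{align}
e&=A+\ip Bz+\tfrac k2|z|^2+t^{1-j}R(t,z),\label{eq:nf1}\\
\dot z&=-B-kz+O(t^{1-j}).\label{eq:nf2}
\end{align}
If $j=0$, then $B=\sum_{i\in I}\mu_iB_i$ for convergent power series $\mu_i$ with $\sum_i\mu_i=1$.
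\end{lemma}

\begin{proof}
Fix $i_0\in I$ and form the matrix with columns $B_i-B_{i_0}$, $i\in I\setminus\{i_0\}$. Clear its pole and take the Smith normal form over the ring of convergent power series. This gives an analytic matrix $\nu(t)$, invertible at $0$, such that in
\[
D_a=\sum_{i\ne i_0}\nu_{ia}(W_i-W_{i_0})
\]
the vector $\sum_i\nu_{ia}(B_i-B_{i_0})$ is either zero or $t^{n_a}q_a(t)$. Here the $q_a$ are analytic and the $q_a(0)$ are linearly independent.

Call $a$ \emph{stiff} if this vector is nonzero and $n_a\le0$. For other indices, $\nabla_zD_a=O(t)$. For stiff indices, $\nabla_zD_a=t^{n_a}q_a+O(t)$ and
\[
\chi_a:=t^{-n_a}D_a=\alpha_a(t)+\ip{q_a}{z}+t^{1-n_a}S_a(t,z),
\]
with $\alpha_a$ Laurent and $S_a$ regular. Since $\chi_a$ vanishes along the curve on $T_I$, (F3) shows that $\alpha_a$ has no pole. Using (F1) to differentiate, we get, a.e.\ on $T_I$,
\begin{equation}\label{eq:constraint}
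\alpha_a+\ip{q_a}z=O(t),\quad \ip{q_a}{\dot z}=O(t)(1+|\dot z|).
\end{equation}

The Gram matrix of the stiff $q_a$ is invertible at $0$. We can therefore choose Laurent series $\gamma_a$ so that
\[
B:=B_{i_0}-\sum_{a\text{ stiff}}\gamma_aq_a
\]
satisfies $\ip{q_a}B=k\alpha_a$ for every stiff $a$. Then $\ip{q_a}{B+kz}=O(t)$ on $T_I$.

Since $\nu^{-1}$ is bounded, $\sum_i\lambda_iW_i=W_{i_0}+\sum_a\xi_aD_a$ with $\xi_a=O(1)$. So~\eqref{eq:rescaled} reads
\[
\dot z=-B-kz-\sum_{a\text{ stiff}}(\gamma_a+\xi_at^{n_a})q_a+O(t).
\]
Pairing with the stiff $q_a$ and using~\eqref{eq:constraint} gives
\[
\gamma_a+\xi_at^{n_a}=O(t)(1+|\dot z|).
\]
Hence $\dot z=-B-kz+O(t)(1+|\dot z|)$. This implies $|\dot z|=O(t^{-j})$ and then~\eqref{eq:nf2}. It also gives $t^{-n_a}\gamma_a=O(t^{-j})$, so $t^{j-n_a}\gamma_a$ has no pole by (F3). Expanding the identity $e=W_{i_0}-\sum_a\gamma_a\chi_a$, valid on $T_I$, now yields~\eqref{eq:nf1}. The last claim follows from
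$\gamma_aq_a=t^{-n_a}\gamma_a\sum_i\nu_{ia}(B_i-B_{i_0})$.
\end{proof}

We call a recurrent set \emph{slow} at level $k$ if $j=0$, and \emph{fast} if $j\ge1$.

\textit{Interpretation.} At a given scale, each independent boundary condition either acts as a flat wall or exerts a negligible force. This is why singular intersections need no separate treatment.

\begin{lemma}[One More Taylor Coefficient]\label{lem:step}
At level $k$, some recurrent set is slow, and $z(t)=z_0+O(t)$ for some $z_0\in\R^P$.
\end{lemma}

\begin{proof}
Estimates involving derivatives hold for a.e.\ small $t$.

\emph{Step 1: dissipation.} Let $I$ be fast. On $T_I$ we have $\dot z=-B+O(t^{1-j})$, so $|\dot z|\asymp t^{-j}$. For any fixed Laurent series $w$, differentiating~\eqref{eq:nf1} gives
\[
\dot e-\dot w=\dot A-\dot w-|\dot z|^2+O(t^{1-2j}).
\]
By (F3) and~\eqref{eq:nf1},
$|\dot A-\dot w|\le C|A-w|\le C(|e-w|+t^{-j})$. Therefore
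\begin{equation}\label{eq:fast}
\dot e-\dot w\le-\tfrac12|\dot z|^2+C|e-w|\quad\text{on }T_I.
\end{equation}

Now let $I$ be slow. Put $z_I=-B(0)/k$ and $\zeta=z-z_I$, so that $\dot z=-k\zeta+O(t)$ on $T_I$. Let $w_I(t)$ be the Laurent series obtained by putting $z=z_I$ in the right side of~\eqref{eq:nf1}. Then
\[
e-w_I=\tfrac k2|\zeta|^2+tS(t,\zeta)\quad\text{on }T_I,
\]
with $S$ regular and $S(t,0)=0$. In particular $S$ and $\partial_tS$ are $O(|\zeta|)$, and $\dot e-\dot w_I=-|\dot z|^2+O(t|\dot z|+t^2)$. Thus on $T_I$,
\begin{align}
-Ct^2\le e-w_I&\le C(|\dot z|^2+t^2)=O(1),\label{eq:slow1}\\
\dot e-\dot w_I&\le-\tfrac12|\dot z|^2+Ct^2.\label{eq:slow2}
\end{align}

\emph{Step 2: a slow set exists.} Suppose that all recurrent sets are fast. Take $I$ with the least $j$, and put $g=t^j(e-A)$. By~\eqref{eq:nf1}, $|g|\le K$ on $T_I$ for some $K$. At any time with $|g|<K+1$, applying~\eqref{eq:fast} to the current set with $w=A$ gives
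\[
\dot g\le C-ct^{-j}\le-1 .
\]
By (F2), the function $g$ clipped to $[-K-1,K+1]$ is monotone. It lies in $[-K,K]$ at times tending to $0$, so $|g|\le K$ on a whole interval $(0,\delta)$. But $\dot g\le-1$ there forces $g\to+\infty$ as $t\downarrow0$, a contradiction.

\emph{Step 3: a common energy.} By (F3), the series $w_I$ of the slow sets are totally ordered for small $t>0$. Let $w$ be the largest. Put $h=e-w$ and $\Delta_I=w-w_I\ge0$. By~\eqref{eq:slow1}, there is $K_0>0$ with $h\le K_0$ at slow times. We claim that, wherever $-1<h<K_0+1$,
\begin{equation}\label{eq:common}
\begin{aligned}
\dot h&\le-\tfrac14|\dot z|^2+Ct^2+Ct|h|,\\
h&\le C(|\dot z|^2+t^2).
\end{aligned}
\end{equation}
At fast times this follows from~\eqref{eq:fast} and $|\dot z|\ge c/t$. If $I$ is slow and $\Delta_I$ has a pole, then $h<-1$ on $T_I$ for small $t$, so there is nothing to prove. Otherwise (F3) gives
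\[
-\dot\Delta_I\le Ct\Delta_I=Ct\,(e-w_I-h),
\]
and the claim follows from~\eqref{eq:slow1} and~\eqref{eq:slow2}.

\emph{Step 4: $h\le Ct^2$.} Only fast sets occur where $K_0<h<K_0+1$, and there $\dot h<0$. Slow times accumulate at $0$, so (F2) gives $h\le K_0$ for all small $t$. By~\eqref{eq:common}, the positive part of $h$ satisfies $\dot h_+\le-ch_++Ct^2$. Thus $(t^ch_+)'\le Ct^{c+1}$. Since $t^ch_+\to0$, integration gives $h_+\le Ct^2$.

\emph{Step 5: $h\ge-Ct^2$.} By~\eqref{eq:slow1}, there is $K_1>0$ such that $h\ge-K_1t^2$ on every slow $T_I$ with $\ord\Delta_I\ge2$. Put $g=h/t^2$, and consider a time with $-K_1-1<g<-K_1$. The current set is either fast, or slow with $\Delta_I\ge ct$. In the second case $e-w_I=h+\Delta_I\ge ct/2$. In both cases, using~\eqref{eq:slow1} for the second, $|\dot z|^2\ge c't$. So~\eqref{eq:common} gives
\[
\dot g=\dot h/t^2-2g<0 .
\]
By (F2), the function $g$ clipped to $[-K_1-1,-K_1]$ is nonincreasing near $0$. A slow set with $\Delta_I=0$ supplies a small time $t_1$ with $g(t_1)\ge-K_1$. Hence $g\ge-K_1$ on $(0,t_1]$.

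\emph{Step 6: conclusion.} We now have $h=O(t^2)$. Integrating~\eqref{eq:common} gives $\int_{t/2}^t|\dot z(r)|^2\,dr/r\le Ct^2$. By Cauchy--Schwarz, $z$ has length $O(t)$ on $[t/2,t]$. Summing over dyadic intervals proves the lemma.
\end{proof}

Replacing $p$ by $p+t^kz_0$ moves us to level $k+1$. By induction there is a formal series $\hat p\in\R[[t]]^P$ whose truncations $p_k$ below degree $k$ satisfy $x-p_k=O(t^k)$ for every $k$.

\textit{Interpretation.} The magnified curve dissipates energy whenever it moves. All active sets share that energy, so switching between them cannot restore it.

\begin{lemma}[The Taylor Series Converges]\label{lem:conv}
The series $\hat p$ has a positive radius of convergence.
\end{lemma}

\begin{proof}
Some recurrent set $I$ is slow at infinitely many levels. Fix $i_0\in I$. For $i\in I$ we have $(f_i-f_{i_0})(p_k)=O(t^k)$ on $T_I$ for every $k$. Hence $(f_i-f_{i_0})(\hat p)=0$ formally.

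Let $\mathcal N$ be the span of the vectors $\nabla(f_i-f_{i_0})(\hat p)$, $i\in I$, over the field $\R((t))$ of formal Laurent series. At every level where $I$ is slow, Lemma~\ref{lem:normal} provides analytic weights with sum $1$ such that
\[
\ord\Big(\hat p'+\sum_i\mu_i\nabla f_i(\hat p)\Big)\ge k-1 .
\]
Any linear functional that vanishes on $\mathcal N$ therefore takes a value of arbitrarily high order at $\hat p'+\nabla f_{i_0}(\hat p)$. That value is zero, so
\begin{equation}\label{eq:span}
\hat p'+\nabla f_{i_0}(\hat p)\in\mathcal N.
\end{equation}

Choose $g=(g_1,\dots,g_\rho)$ among the differences $f_i-f_{i_0}$ so that the rows of $Dg(\hat p)$ form a basis of $\mathcal N$. The Smith normal form over $\R[[t]]$ gives a formal Laurent matrix $\Lambda$ with
\[
\Lambda\,Dg(\hat p)=J_0+O(t),
\]
where $J_0$ is constant of rank $\rho$. Dropping the positive powers in $\Lambda$ preserves this relation, so we take $\Lambda$ to be a polynomial in $1/t$.

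Fix a level $k$, larger than the pole order of $\Lambda$, at which $I$ is slow. Write $\hat p=p_k+t^k\hat z$ and define
\[
\chi(t,z)=t^{-k}\Lambda\,g(p_k+t^kz),\qquad
\Psi=\sum_i\mu_i\nabla_zW_i .
\]
The map $\Psi=B+kz+t\sum_i\mu_i\nabla_zR_i$ is regular. By Taylor's formula and the choice of $k$,
\[
\chi=t^{-k}\Lambda g(p_k)+J_0z+t\cdot(\text{a regular map}).
\]
Since $\chi(t,\hat z)=0$, the first term has no pole. Thus $\chi$ is regular, and $J=D_z\chi$ equals $J_0$ at $t=0$. Consequently $J^+=J^\top(JJ^\top)^{-1}$ is regular.

The rows of $J(t,\hat z)=\Lambda Dg(\hat p)$ span $\mathcal N$. By~\eqref{eq:span},
\[
t\hat z'+\Psi(t,\hat z)=t^{1-k}\Big(\hat p'+\sum_i\mu_i\nabla f_i(\hat p)\Big)\in\mathcal N .
\]
Differentiating $\chi(t,\hat z)=0$ gives $J\,t\hat z'=-t\partial_t\chi$. Together these relations yield $t\hat z'=G(t,\hat z)$ for the regular map
\[
G=-(\mathrm{Id}-J^+J)\Psi-tJ^+\partial_t\chi .
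\]
If $\rho=0$, we simply take $G=-\Psi$.

Formal solutions of such a Briot--Bouquet system converge, by the following classical argument. Translate $z$ so that $\hat z=\sum_{n\ge1}z_nt^n$. Then $G(0,0)=0$. Write $G=Hz+G_2$ with $H=D_zG(0,0)$. The coefficient of $t^n$ in $G_2(t,\hat z)$ depends only on $z_1,\dots,z_{n-1}$, and it equals $(n\,\mathrm{Id}-H)z_n$. Its maximum norm is at least $|z_n|_\infty$ once $n>n_0:=\|H\|_\infty+1$.

Form $G^\sharp(t,Z)$ from $G_2$ by taking absolute values of all Taylor coefficients, setting each coordinate of $z$ to $Z$, and summing the components. Both $G^\sharp$ and $\partial_ZG^\sharp$ vanish at the origin. By the implicit function theorem,
\[
Z=\sum_{1\le n\le n_0}|z_n|_\infty t^n+G^\sharp(t,Z)
\]
has an analytic solution with $Z(0)=0$. Its $n$th coefficient is at least $|z_n|_\infty$, by induction on $n$.
\end{proof}

\begin{lemma}[No Flat Remainder]\label{lem:flat}
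Let $p$ be the sum of $\hat p$. Then $x=p$ on some interval $[0,\delta]$.
\end{lemma}

\begin{proof}
The curve $y=x-p$ is \emph{flat}, meaning that it is $O(t^k)$ for every $k$. The set $I(t)$ is nonempty for a.e.\ $t$, hence for all $t$ by continuity. Also $|\ell-f_i(p)|\le C|y|$ for $i\in I(t)$.

Distinct germs $d$ among the functions $f_i\circ p$ differ by at least a power of $t$. The sets $\{t:|\ell-d|\le C|y|\}$ therefore form a finite disjoint closed cover of a small interval $(0,\delta)$. By connectedness, there is one germ $d$ with $f_i\circ p=d$ whenever $i\in I(t)$ and $0<t<\delta$. For these indices put
\begin{align*}
V_i(t,y)&=f_i(p+y)-d+\ip{p'}y,\\
v_i&=\nabla f_i(p)+p',\qquad E=\ell-d+\ip{p'}y .
\end{align*}
Then $V_i(t,0)=0$, $y'=-\sum_i\lambda_i\nabla_yV_i$, and $E=V_i$ for $i\in I(t)$. For a constant $K$ and all $i\in I(t)$,
\[
|E-\ip{v_i}y|\le K|y|^2,\qquad y'=-\sum_i\lambda_iv_i+O(|y|).
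\]
This gives the first identity below. For the second, differentiate $E=V_i$ by (F1), use $\partial_tV_i=O(|y|)$, and average with the weights $\lambda_i$:
\begin{equation}\label{eq:flat}
\tfrac12(|y|^2)'=-E+O(|y|^2),\quad E'=-|y'|^2+O(|y|).
\end{equation}

There is $N$ such that, for small $t$ and every $I$, the distance from $0$ to $\conv\{v_i(t):i\in I\}$ is either zero or at least $t^N$. Indeed, this distance equals the distance to the affine hull of an affinely independent subset. Its square is the Gram determinant of that subset divided by the Gram determinant of its differences. The denominator is bounded. The numerator is one of finitely many analytic functions, so (F3) applies.

Put $h=E+K|y|^2$. If $h(t)<0$, then $\ip{v_i}y<0$ for all $i\in I(t)$, so the convex hull misses $0$. Since $y$ is flat and $y'$ is bounded, we obtain $|y'|\ge t^N/2$ and $h'\le-t^{2N}/8$ for a.e.\ small such $t$. If $h(t_0)<0$ for a small $t_0$, then $h$ stays negative up to $2t_0$, and $h(2t_0)\le-t_0^{2N+1}/8$. But $h=O(|y|)$ is flat, so this is impossible for sufficiently small $t_0$.

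Thus $E\ge-K|y|^2$ near $0$. Now~\eqref{eq:flat} gives $(|y|^2)'\le C|y|^2$, and Gr\"onwall's inequality gives $y=0$.
\end{proof}

\begin{theorem}[Finite Switching]\label{thm:main}
Let $\theta:[0,T]\to\R^P$ be any gradient flow of any ReLU training loss. There are times $0=t_0<\dots<t_n=T$ such that, for each $j$,
\begin{enumerate}
\item the restriction of $\theta$ to $[t_{j-1},t_j]$ extends analytically to a neighborhood of that interval, and
\item the pattern $s(\theta(t))$ is constant on $(t_{j-1},t_j)$.
\end{enumerate}
In particular, $\theta$ traces a finite walk on the parameter-space RTG.
\end{theorem}

\begin{proof}
Fix $t_*<T$. The curves $x(t)=\theta(t_*+t)-\theta(t_*)$ and $\ell(t)=L(\theta(t_*+t))$ form a selection curve for the functions $L_\tau(\theta(t_*)+\cdot)$, since every compatible mask belongs to $I(t)$. By Lemmas~\ref{lem:step}--\ref{lem:flat}, $\theta$ agrees with a convergent power series on a right neighborhood of $t_*$.

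For $t_*>0$, take $x(t)=\theta(t_*-t)-\theta(t_*)$ and $\ell(t)=-L(\theta(t_*-t))$. They form a selection curve for the functions $-L_\tau(\theta(t_*)+\cdot)$, which gives the same conclusion on the left. Compactness of $[0,T]$ proves the first claim.

On each resulting closed interval, every function $u_r^\tau(\theta(t))$ is identically zero or has finitely many zeros. Add these isolated zeros to the partition. The second claim then follows from~\eqref{eq:cell}.
\end{proof}

\textit{Usefulness.} Arguments by induction over successive phases are valid on every compact interval, with no hypothesis on the data. One-sided derivatives of all orders exist at every time, including switching times.

\begin{proposition}[The Timed Walk Determines the Flow]\label{prop:stable}
Let $\theta$ and $\tilde\theta$ be gradient flows on $[0,T]$ that have the same pattern at a.e.\ time. Let $\kappa$ bound all the Hessian norms $\|\nabla^2L_\tau\|$ on a convex set containing both. Then
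\[
|\theta(t)-\tilde\theta(t)|\le e^{\kappa t}|\theta(0)-\tilde\theta(0)|.
\]
\end{proposition}

\begin{proof}
Put $y=\theta-\tilde\theta$. For each compatible mask, Taylor's formula shows that both $\ip{\nabla L_\tau(\theta)}y$ and $\ip{\nabla L_\tau(\tilde\theta)}y$ lie within $\kappa|y|^2/2$ of $L(\theta)-L(\tilde\theta)$. The same is true of convex combinations. Hence $\ip{y'}y\le\kappa|y|^2$ a.e., and Gr\"onwall's inequality applies.
\end{proof}

\textit{Implication.} Together with Theorem~\ref{thm:main}, this shows that at most $3^M$ germs of solutions leave any point, one for each outgoing pattern.

\begin{theorem}[Eventual Freezing]\label{thm:freeze}
Suppose that every $u_r^\tau$ is affine, every $L_\tau$ is a polynomial of degree at most two, and $L$ is bounded below. Then every gradient flow on $[0,\infty)$ equals, for all large $t$, a finite sum
\[
\theta(t)=\sum_j e^{-\omega_jt}v_j,\qquad \omega_j\ge0,\ v_j\in\R^P.
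\]
Its pattern changes only finitely many times in total.
\end{theorem}

\begin{proof}
Let $F$ be continuous on $\R^P$ and of degree at most two on each cell $Q$ of a finite partition into relatively open convex polyhedra. Such an $F$ is locally Lipschitz. A \emph{cellwise flow} of $F$ is a locally Lipschitz curve on a half-line with $x'=-\nabla(F|_Q)(x)$ a.e., where $Q$ is the cell containing $x$ and the gradient is taken within its affine hull. By (F1), $F(x)'=-|x'|^2$ a.e.

Our curve $\theta$ is a cellwise flow of $L$. Indeed, the cells are polyhedra by~\eqref{eq:cell}, the velocity is a.e.\ tangent to the current cell by (F1), and every compatible $L_\tau$ equals $L$ on that cell.

Let $\mathcal S$ be the finite set of eigenvalues of the Hessians of the restrictions $F|_Q$. We show that any cellwise flow along which $F$ is bounded below eventually has the stated form. We use induction on the number of positive elements of $\mathcal S$.

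\emph{Step 1: convergence.} Let $F(x(t))\downarrow F_\infty$. A quadratic $q$ on an affine space either satisfies $|\nabla q|\ge c$ everywhere, or has a critical value $q_*$ and satisfies $|\nabla q|^2\ge c|q-q_*|$. There are finitely many cells, so $|x'|^2\ge c(F(x)-F_\infty)$ for a.e.\ large $t$. Thus $F(x)-F_\infty$ decays exponentially. Since
\[
\int_t^{t+1}|x'|\le (F(x(t))-F_\infty)^{1/2},
\]
the curve $x$ converges exponentially. Normalize its limit to $0$, with $F(0)=0$.

\emph{Step 2: the linear part disappears.} Near $0$ the partition agrees with a partition into cones, and $F=F_1+F_2$ with $F_j$ positively homogeneous of degree $j$. Both parts are continuous, because $F_2(x)=2F(x)-4F(x/2)$ near $0$.

On a cone, write $F_1=\ip bx$ and $F_2=\frac12\ip{Hx}x$, with $b$ and the symmetric operator $H$ taken in the span of the cone. For large $t$, we have $F_1(x)'=-|b|^2-\ip b{Hx}\le-c$ on cones with $b\ne0$. On the other cones $F_1=0$. So $F_1(x(t))$ is eventually nonincreasing, with limit $0$. It cannot decrease at rate $c$ forever, so it vanishes at some time and remains zero. From then on $b=0$ and $x'=-Hx$ a.e.

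\emph{Step 3: removing one exponential.} Now $|x'|\le C|x|$. If $x$ reaches $0$, it stays there and we are done. Otherwise $\varrho=2F_2(x)/|x|^2$ is bounded and locally Lipschitz, and
\[
\varrho'=-2\,\frac{|Hx-\varrho x|^2}{|x|^2}\le-2\operatorname{dist}(\varrho,\mathcal S)^2 .
\]
Hence $\varrho$ decreases to some $\omega\in\mathcal S$. Since $(\log|x|)'=-\varrho$ and $x$ decays exponentially, $\omega>0$. In particular, this alternative cannot occur in the base case of the induction.

The curve $z=e^{\omega t}x$ is a cellwise flow of $F_2-\frac\omega2|\cdot|^2$ on the cones. Its energy is $\frac12(\varrho-\omega)|z|^2\ge0$. The new eigenvalues lie in $\mathcal S-\omega$, which has fewer positive elements. By induction $z$, and hence $x$, has the stated form.

Finally, a finite real sum of exponentials is identically zero or eventually nonzero. Applying this to each $u_r^\tau(\theta(t))$ shows that the pattern is eventually constant. Theorem~\ref{thm:main} handles the remaining compact interval.
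\end{proof}

\textit{Usefulness.} The hypotheses hold for a fully connected ReLU network of any depth when one layer, or all the biases, are trained with the square, hinge or Huber loss. Weight decay and $\ell_1$ penalties are allowed. This includes the two-layer model with fixed output weights of~\cite{du}, at every width.

\begin{corollary}[The Input-Space RTG During Training]\label{cor:rtg}
Along any gradient flow of a fully connected ReLU network, the input-space RTG of~\cite{rtg1,rtg2} changes finitely often on each compact time interval. Under the hypotheses of Theorem~\ref{thm:freeze}, it is eventually constant.
\end{corollary}

\begin{proof}
Label the nodes by activation patterns. The presence of each of the finitely many possible nodes and edges is a first-order condition on $\theta$ over the reals. By the Tarski--Seidenberg theorem, the graph is determined by the signs of finitely many polynomials in $\theta$. These signs change finitely often along a compact analytic arc, and they are eventually constant along a finite real sum of exponentials.
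\end{proof}

\textit{Implication.} The region count, degree distribution and spectral gap of the RTG are step functions of training time.

\section{Worked Examples}
The following examples are solved exactly. The first two use
\[
L(u,v)=|u+v|-|u-v|+|u|-|v|,
\]
which fits Definition~\ref{def:loss} because $|a|=\sigma(a)+\sigma(-a)$. Both start at $(1,0)$.

\subsection{Example 1: Descent Slides Along a Wall}
Gradient flow moves with velocity $(-1,-3)$ until it meets the wall $u+v=0$ at $t=1/4$. Near this wall, $(u+v)'$ equals $-4$ on the positive side and $0$ on the negative side. The trajectory therefore stays on the wall, with velocity $(1,-1)$. It has two analytic arcs, and the second lies in a cell of lower dimension.

\subsection{Example 2: Descent--Ascent Chatters}
Now take $u'=-\partial_uL$ and $v'=+\partial_vL$. In the sector $u>|v|$ the field is $(-1,\,2-\sgn v)$. The fields in the other three sectors are its rotations by quarter turns. Hence $\max(|u|,|v|)=1-t$, and the trajectory crosses a diagonal at each time
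\[
t_j=1-\tfrac12\,3^{-j},\qquad j=0,1,2,\dots
\]
There are infinitely many transitions before $t=1$. Reversing one sign in the dynamics thus destroys the conclusion of Theorem~\ref{thm:main}.

\subsection{Example 3: Smoothness Is Not Enough}
Let $\psi(t)=e^{-1/t^2}\sin(1/t)$, with $\psi(0)=0$, and take the $C^\infty$ loss
\[
L(u,v)=-\int_0^u\big(1+\psi'(r)^2\big)dr-\psi'(u)\big(v-\psi(u)\big).
\]
The curve $(t,\psi(t))$ is a gradient trajectory. A gate with preactivation $v$ switches infinitely often near $t=0$.

\section{Conclusion}
Gradient flow on a ReLU network traces a finite walk on the parameter-space transition graph in finite time, and it is analytic between transitions. The proof uses only that the pieces are analytic and that the loss does not jump when the pattern does. It therefore applies to the Clarke subgradient flow of any continuous selection of finitely many analytic functions.

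Two questions remain. The first is to bound the number of transitions uniformly over a compact set of initializations. The second is to decide whether patterns freeze when several weight layers are trained jointly, or under the logistic loss. The second resembles the non-oscillation problem for analytic gradient trajectories, a strengthening of Thom's gradient conjecture~\cite{kmp}.

\section{Broader Impact}
These are mathematical results about a continuous-time model of training, and we foresee no direct societal risk. They do not imply that patterns stabilize under gradient descent with a fixed step size.

\end{document}
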